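\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Face}{\mathsf{Face}}
\newcommand{\Flat}{\mathsf{Flat}}
\newcommand{\BPI}{\mathsf{BPI}}
\newcommand{\HB}{\mathsf{HB}}

\title{The cost of totality: faces, separating flats and the axiom of choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
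Without any use of the axiom of choice, every non-empty face of a convex set is the minimum set of a compatible preorder, and the joint supporting subspace (JSS) of two convex sets is the kernel of a separating oriented map. We ask how much choice is needed to make the order total in each statement, and we find that the two amounts differ. For faces, totality is equivalent to Kakutani's separation theorem. For the JSS, it is equivalent to the extension of pointed cones to total orders. Over ZF, the Boolean prime ideal theorem implies the statement for the JSS, which implies the statement for faces, which implies the Hahn--Banach theorem. We show that none of the three implications can be reversed.

In particular, the Hahn--Banach theorem does not prove that the endpoints of a segment are minimum sets of total preorders. At the other end, a statement that implies both the Hahn--Banach theorem and the order extension principle still does not imply the prime ideal theorem. This strengthens independence theorems of Pincus and of Felgner and Truss.
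\end{abstract}

\section{Introduction}

Much of convex geometry survives in a real vector space with no topology, once functionals are traded for maps into ordered vector spaces. Scott~\cite{Scott} calls these oriented maps. He shows that they expose every face, and that among the kernels of the oriented maps separating two convex sets there is a smallest one, the joint supporting subspace (JSS). In finite dimensions the codomain can be taken totally ordered: bilateral facial reduction produces a lexicographic map whose kernel is the JSS, and the lexicographic description of faces is a corollary~\cite[Section 6.3]{Scott}. Both conclusions make sense in any real vector space.
\begin{description}
\item[$\Face$:] Every non-empty face of a convex set is its minimum set in some total preorder.
\item[$\Flat$:] The JSS of two intersecting convex sets is the kernel of a separating affine map with totally ordered codomain.
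\end{description}
With totality dropped, these are theorems of Zermelo--Fraenkel set theory without choice (ZF). With totality kept, they follow from Zorn's lemma. For faces, this contrast is pointed out in~\cite[Section 1.1]{Scott}.

What does totality cost, and does a face cost as much as a flat? There are two familiar candidates for the answer. The finite-dimensional proofs consist of repeated hyperplane separation, which suggests the Hahn--Banach theorem ($\HB$). The conclusions assign signs subject to finitary constraints, which suggests the Boolean prime ideal theorem ($\BPI$). Our main result, Theorem~\ref{thm:main}, is that neither candidate is right for either statement. ZF proves
\[
\BPI \implies \Flat \implies \Face \implies \HB,
\]
and, if it is consistent, it proves none of the converses. Each gap is witnessed by a model.
\begin{itemize}
\item \emph{Functionals without faces.} $\HB$ holds, yet there is a segment whose endpoints are equivalent in every total preorder. Since $\Face$ is equivalent to Kakutani's separation theorem, that theorem is strictly stronger than $\HB$, although it is often presented as a geometric form of it.
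\item \emph{Faces without flats.} $\Face$ holds and $\Flat$ fails. The conclusion of bilateral facial reduction is therefore strictly stronger than its corollary on faces.
\item \emph{Flats without prime ideals.} $\Flat$ holds and $\BPI$ fails. In this model some non-zero vector is annihilated by every linear functional, so total maps cannot be replaced by lexicographic products of functionals.
\end{itemize}

The three models come from one construction, which adjoins a generic cocycle and withholds its potentials. Building a total preorder in such a model reduces to a question on finite weighted configurations: do two weights have a common mixture of translates? For $1$-cocycles in the infinite dihedral group they do approximately, which gives $\HB$. For abelian cocycles they do exactly, which gives $\Face$. For $2$-cocycles the translates of any weight also span the whole space, which gives $\Flat$. Section~\ref{sec:total} characterizes the two principles, Section~\ref{sec:inv} contains the combinatorics, Section~\ref{sec:models} transfers it to models of ZF, and Section~\ref{sec:app} derives the separations.

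\subsection{Prior works}

The lexicographic description of faces in finite dimensions is due to Mart\'inez-Legaz~\cite{ML}, and the JSS was introduced in~\cite{ScottBFR}. Gorokhovik~\cite{Gor} proved $\Face$ from Zorn's lemma, together with a description of faces by step-affine functions. He works with maximal convex subsets of the complement of a flat. Yoshinobu~\cite{Yos} recently showed that the existence of maximal convex subsets of arbitrary sets is equivalent to the axiom of choice. Separation by complementary convex sets goes back to Kakutani~\cite{Kak}. We know of no earlier work that locates it, or either of our principles, strictly between $\HB$ and $\BPI$.

That $\BPI$ implies $\HB$ is due to \L o\'s and Ryll-Nardzewski~\cite{LRN}. The two results closest to ours are those of Pincus~\cite{Pin72,Pin74}, that $\HB$ does not imply $\BPI$, and of Felgner and Truss~\cite{FT}, that the order extension principle (every partial order on a set extends to a linear order) does not imply $\BPI$. Our third model satisfies both principles at once, as consequences of $\Flat$.

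Several ingredients are borrowed. Obtaining $\HB$ by averaging over symmetries goes back to Pincus. Taking a maximal symmetric object and proving it total with the Halpern--L\"auchli theorem~\cite{HLau} is the method of Halpern and L\'evy~\cite{HLev}. Our $2$-cocycles are an integer version of two-graphs. They are suggested by the fact that a linear order does not suffice to make two-graphs a Ramsey class~\cite{EHKN}, together with the link between $\BPI$ and the Ramsey property~\cite{Blass}. The use of common multiples to extend an invariant order is classical for ordered groups~\cite{Fuchs}; see also~\cite{Pruss}.

\section{Notation}\label{sec:notation}

Sections~\ref{sec:notation} and~\ref{sec:total} take place in ZF. Vector spaces are real, and $\R[S]$ is the vector space with basis $S$. A \emph{positive combination} is a finite non-empty linear combination with strictly positive coefficients. Convex cones contain the origin, and $\cone(S)$ is the smallest one containing $S$. By $\HB$ we mean the extension theorem for linear functionals dominated by a sublinear function. We use $\BPI$ in its equivalent form as the compactness theorem for propositional logic~\cite[Chapter 2]{Jech}.

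\subsection{Preorders and oriented maps}

Our terminology follows~\cite{Scott}. A convex cone $P\subseteq W$ is identified with the preorder $x\le_P y\iff y-x\in P$. Its lineality is $\lin P=P\cap -P$. It is a partial order, or \emph{pointed}, when $\lin P=\{0\}$, and it is \emph{total} when $P\cup -P=W$. A vector $u$ is an \emph{order unit} if each $w\in W$ satisfies $-Mu\le_P w\le_P Mu$ for some $M>0$. We write $\min_P C=\{x\in C\mid C-x\subseteq P\}$. Every such set is a face of the convex set $C$, and a non-empty face $F$ equals $\min_P C$ for $P=\cone(C-F)$~\cite[Sections 3.3 and 5.3]{Scott}. These facts use no choice.

An \emph{oriented map} is a linear or affine map into a partially ordered vector space $(Y,Y_+)$. We call it \emph{total} when $Y_+$ is total. A preorder $P$ gives the oriented map $\pi_P:W\to(W/\lin P,P/\lin P)$, which is total when $P$ is. An affine oriented map $f$ \emph{separates} non-empty convex sets $C,D\subseteq X$ when $f(D)\le 0\le f(C)$, and $\ker f=f^{-1}(0)$ is then a \emph{separating flat}. With $\gamma_1(x)=(x,1)$, $K=\cone\gamma_1(C)$ and $G=\cone\gamma_1(D)$, the JSS and the generated faces are
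\[
T_a(C,D)=\gamma_1^{-1}(\lin(K-G)),\qquad F_C(D)=C\cap T_a(C,D),\qquad F_D(C)=D\cap T_a(C,D).
\]
For every preorder $P\supseteq K-G$, the map $\pi_P\circ\gamma_1$ is separating. The choice $P=K-G$ has kernel $T_a(C,D)$, the smallest separating flat~\cite[Section 5.4]{Scott}. If $C$ is a convex cone and $D=\{0\}$, then separating maps are linear and $K-G=C\times\R$, so that
\begin{equation}\label{eq:jss}
T_a(C,\{0\})=\lin C.
\end{equation}

The following lemma records what can go wrong when a cone is enlarged.

\begin{lemma}[Adjoining vectors to a cone]\label{lem:adjoin}
Let $Q$ be a convex cone and $Q'=Q+\cone(S)$.
\begin{enumerate}
\item If $-u\in Q'\setminus Q$, then $u+a\le_Q 0$ for a positive combination $a$ of elements of $S$.
\item If $\lin Q'\ne\lin Q$, then $a\le_Q 0$ for a positive combination $a$ of elements of $S$.
\end{enumerate}
In particular, $\lin(Q+\R_+v)=\lin Q$ whenever $-v\notin Q$.
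\end{lemma}

\begin{proof}
Point 1 is immediate. For point 2, take $x\in\lin Q'\setminus\lin Q$ and write $x=q_1+a_1$ and $-x=q_2+a_2$, with $q_j\in Q$ and $a_j\in\cone(S)$. The $a_j$ are not both zero, so $a_1+a_2=-(q_1+q_2)$ is a positive combination of elements of $S$.
\end{proof}

\section{Total separation}\label{sec:total}

\subsection{Total maps exposing faces}

\begin{theorem}[Characterization of $\Face$]\label{thm:face}
Each of the following statements, asserted for all vector spaces, is equivalent to the others.
\begin{enumerate}
\item $\Face$.
\item If $K$ is a convex cone and $-u\notin K$, there is a total preorder $P\supseteq K$ with $-u\notin P$.
\item If $K$ is a convex cone, there is a total preorder $P\supseteq K$ with $K\cap\lin P=\lin K$.
\item Any non-empty convex sets $C,D$ are separated by a total map $f$ with $C\cap\ker f=F_C(D)$ and $D\cap\ker f=F_D(C)$.
\item For disjoint convex sets $C,D$, there is a convex set $H\supseteq C$ whose complement is convex and contains $D$.
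\item For non-empty convex sets $C,D$, the kernels of the total separating maps have intersection $T_a(C,D)$.
\end{enumerate}
\end{theorem}

Point 5 is Kakutani's theorem. Points 4 and 6 both come close to $\Flat$. In point 4 a single kernel agrees with the JSS on $C\cup D$, and in point 6 the whole JSS is reached, but by many kernels.

\begin{proof}[Proof of Theorem~\ref{thm:face}]
$1\implies3$: The set $\lin K$ is a face of $K$. If $P$ is total and $\min_PK=\lin K$, then $K\subseteq P$ because $0$ is a minimum, and $K\cap\lin P=\min_PK=\lin K$.

$3\implies1$: Write the face as $F=\min_QC$, fix $x_0\in F$, and apply point 3 to $Q$. Since $C-x_0\subseteq Q\subseteq P$, we get $\min_PC=C\cap(x_0+\lin P)=C\cap(x_0+\lin Q)=F$.

$2\implies3$: The set $K'=((K\setminus\lin K)\times\R)\cup(\lin K\times\R_+)$ is a convex cone that omits $(0,-1)$. Let $P'\supseteq K'$ be a total preorder that omits $(0,-1)$, and put $P=\{x\mid(x,0)\in P'\}$. This is a total preorder containing $K$. If $x\in K\setminus\lin K$ and $-x\in P$, then $(0,-1)=(x,-1)+(-x,0)\in P'$, which is false.

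$3\implies4$: Apply point 3 to the difference $K-G$ of the homogenization cones, and let $f=\pi_P\circ\gamma_1$. The points of $\gamma_1(C)$ and $-\gamma_1(D)$ lie in $K-G$, so they belong to $\lin P$ exactly when they belong to $\lin(K-G)$.

$4\implies5$: We may assume that both sets are non-empty. If $c\in F_C(D)$, then $\gamma_1(c)+k\in G$ for some $k\in K$, and rescaling this vector to height $1$ gives a point of $C\cap D$. Hence $F_C(D)=\varnothing$. Take $H=\{f>0\}$, whose complement is $\{f\le0\}$.

$5\implies2$: The convex sets $C=\{k+tu\mid k\in K,\ t>0\}$ and $D=-K$ are disjoint. Take $H$ from point 5, and let $Q$ be the set of positive multiples of points outside $H$. This is a convex cone that contains $-K$ and omits $u$. It is total, since $x,-x\notin Q$ would give $x,-x\in H$ and hence $0\in H$. Take $P=-Q$.

$2\implies6$: Every separating flat contains the JSS. If $x\notin T_a(C,D)$, then one of $\pm\gamma_1(x)$ lies outside $K-G$, hence outside some total $P\supseteq K-G$. So $x\notin\ker(\pi_P\circ\gamma_1)$.

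$6\implies2$: Let $C=K+\R_+u$. By Lemma~\ref{lem:adjoin} and~\eqref{eq:jss}, $u\notin T_a(C,\{0\})$. So some total linear map $f$ has $f(C)\ge0$ and $f(u)\ne0$. Take $P=f^{-1}(Y_+)$.
\end{proof}

\subsection{Total maps with prescribed kernel}

\begin{theorem}[Characterization of $\Flat$]\label{thm:flat}
Each of the following statements, asserted for all vector spaces, is equivalent to the others.
\begin{enumerate}
\item $\Flat$.
\item Every separating flat of two non-empty convex sets is the kernel of a total separating map.
\item Every pointed convex cone is contained in a total pointed convex cone.
\item $\Face$ holds, and every vector space has a total pointed convex cone.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\implies3$: For a pointed cone $K$, equation~\eqref{eq:jss} and point 1 give an injective total linear map $f$ with $f(K)\ge0$. Take $f^{-1}(Y_+)$.

$3\implies2$: Enlarge the order in the codomain of a separating map with the given kernel.

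$2\implies1$: The JSS is a separating flat.

$3\implies4$: Apply point 3 to $K/\lin K$ and pull back. This gives a total $P\supseteq K$ with $\lin P=\lin K$, so Theorem~\ref{thm:face} point 3 holds. For the second assertion, apply point 3 to $\{0\}$.

$4\implies3$: Let $K$ be pointed. Take a total $P\supseteq K$ with $K\cap\lin P=\{0\}$, and a total pointed cone $R$ in the same space. The lexicographic refinement $(P\setminus\lin P)\cup(R\cap\lin P)$ is a total pointed convex cone containing $K$.
\end{proof}

\begin{proposition}[Comparison with classical principles]\label{prop:classical}
\leavevmode
\begin{enumerate}
\item $\BPI$ implies $\Flat$.
\item $\Flat$ implies the order extension principle.
\item Theorem~\ref{thm:face} point 2, assumed only when $u$ is an order unit of $K$, implies $\HB$.
\end{enumerate}
\end{proposition}

The arguments are standard, and are given in the appendix.

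\section{Invariant preorders}\label{sec:inv}

This section takes place in ZFC. We treat three settings in parallel, each specified by an arity $r$ and a group $\Gamma$:
\begin{enumerate}
\item[(a)] $r=2$, and $\Gamma$ is the infinite dihedral group of maps $t\mapsto\pm t+m$ of $\R$, with $m\in\Z$;
\item[(b)] $r=2$ and $\Gamma=\Z/2$;
\item[(c)] $r=3$ and $\Gamma=\Z$.
\end{enumerate}

\subsection{Configurations}

Let $Z$ be a set divided into blocks, indexed by $\omega$ and possibly empty. Functions of several points are defined only on tuples from a single block, with repetitions allowed. For $r=2$, a \emph{potential} is a function $E:Z\to\Gamma$. For $r=3$, it is an integer-valued function of two points with $E(y,x)=-E(x,y)$. We put, respectively,
\[
\delta E(x,y)=E(x)^{-1}E(y),\qquad \delta E(x,y,z)=E(x,y)+E(y,z)+E(z,x).
\]
A \emph{cocycle} is a function of the form $\theta=\delta E$, and we call $E$ a potential of $\theta$. Potentials and cocycles can be pulled back along any block-preserving map $\phi$. We write $E\circ\phi$ and $\theta\circ\phi$ for the pullbacks.

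\begin{lemma}[Gluing of cocycles]\label{lem:glue}
\leavevmode
\begin{enumerate}
\item Let $E,E'$ be potentials of the same cocycle. If $r=2$, then $E'E^{-1}$ is constant on each block. If $r=3$, then $E'(x,y)=E(x,y)+h(y)-h(x)$ for some $h:Z\to\Z$. Conversely, such changes preserve $\delta E$.
\item A potential of the restriction of $\theta$ to a subset extends to a potential of $\theta$.
\item Cocycles on $Z_1$ and $Z_2$ that agree on $Z_1\cap Z_2$ have a common extension to $Z_1\cup Z_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point $x_0$ in a block. If $r=2$, then $E(x)=E(x_0)\theta(x_0,x)$ on that block, and likewise for $E'$. If $r=3$, take $h(x)=(E'-E)(x_0,x)$ and use $\delta(E'-E)(x_0,x,y)=0$. The converse is a direct computation. For point 2, take any potential of $\theta$ and correct it by point 1, extending the constants or the function $h$ arbitrarily. For point 3, extend one potential on $Z_1\cap Z_2$ to both sets. If $r=3$, give the remaining pairs the value $0$.
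\end{proof}

A \emph{label} is a binary sequence whose length is a countable ordinal. The union of a countable increasing sequence of labels is again a label.

\begin{definition}[Configurations]
A \emph{configuration} is a finite set divided into blocks, with a cocycle and with a label at each point. An \emph{embedding} is an injection preserving the index of each point's block, the cocycle and the labels. A \emph{weak embedding} is defined in the same way, except that the label of an image point may extend the label of the original point.
\end{definition}

Fix a non-empty countable set $L$ of labels. The configurations with labels in $L$ have countably many isomorphism types, are closed under subsets, and amalgamate by Lemma~\ref{lem:glue}. Fra\"iss\'e's theorem~\cite[Section 7.1]{Hodges} gives a countable structure $U$ whose finite subsets are such configurations, with the following properties.
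\begin{description}
\item[Extension.] If $Z$ is a configuration with labels in $L$, every embedding of a subset of $Z$ into $U$ extends to $Z$.
\item[Homogeneity.] Every embedding of a finite subset of $U$ into $U$ extends to an automorphism.
\end{description}
Write $\theta$ for the cocycle of $U$. Fix a finite $e\subseteq U$, and let $\G$ be the group of automorphisms fixing $e$ pointwise.

A \emph{frame} is a configuration $A\supseteq e$, with labels in $L$, in which the points of $A\setminus e$ have distinct labels. Let $\theta_A$ be its cocycle, and let $\Omega_A$ be the set of embeddings $A\to U$ fixing $e$. This is a single $\G$-orbit. Because the labels are distinct, a point $s(i)$ with $s\in\Omega_A$ determines $i$. We write $\rho(s(i))=i$. The map $\rho$ preserves blocks and labels, but not the cocycle in general.

Now let $\Omega$ be a union of countably many orbits $\Omega_A$. In settings (a) and (b) we work in $\R[\Omega]\oplus\R u$, where $u$ is a new basis vector fixed by $\G$. In setting (c) we work in $\R[\Omega]$ and put $u=0$. A convex cone $Q$ in this space is \emph{sound} when, according to the setting,
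\begin{enumerate}
\item[(a)] $-u\notin Q$, and each $s\in\Omega$ satisfies $-Mu\le_Qs\le_QMu$ for some $M>0$;
\item[(b)] $-u\notin Q$;
\item[(c)] $\Omega\cap\lin Q=\varnothing$.
\end{enumerate}

\begin{theorem}[Invariant choice of signs]\label{thm:signs}
Let $Q$ be a sound $\G$-invariant convex cone. There is a $\G$-invariant function $\varepsilon:\Omega\to\{\pm1\}$ such that
\[
u+\sigma a\not\le_Q0
\]
for each sign $\sigma$ and each positive combination $a$ of elements of $\varepsilon^{-1}(\sigma)$.
\end{theorem}

The proof requires three lemmas on a single orbit.

\subsection{Mixtures of weights}

Fix a frame $A$. A \emph{weight} is a positive combination $a=\sum a_ss$ of elements of $\Omega_A$ with $\sum a_s=1$. A \emph{mixture} of $a$ is a convex combination of translates $ga$ with $g\in\G$. We write $Z_a\subseteq U$ for the union of the images of the embeddings in $\supp a$, and $\|\cdot\|$ for the $\ell^1$ norm on $\R[\Omega_A]$.

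\begin{lemma}[Common mixtures]\label{lem:exact}
In settings (b) and (c), any two weights $a,b$ have a common mixture.
\end{lemma}

\begin{proof}
We build a grid whose rows are copies of $Z_a$ and whose columns are copies of $Z_b$. Let
\[
Z=\{(x,y)\in Z_a\times Z_b\mid\rho x=\rho y\},
\]
with projections $p_1,p_2$. Give $(x,y)$ the block and label of $\rho x$. Writing $\Gamma$ additively, put
\[
\theta_Z=\theta\circ p_1+\theta\circ p_2-\theta_A\circ\rho\circ p_1.
\]
Since $\Gamma$ is abelian, the corresponding sum of potentials is a potential of $\theta_Z$. So $Z$ is a configuration.

For $t\in\supp b$, let $\phi_t(x)=(x,t\rho x)$. As $\theta\circ t=\theta_A$, the last two terms of $\theta_Z\circ\phi_t$ cancel, so $\phi_t$ embeds $Z_a$ in $Z$. Similarly, for $s\in\supp a$, the map $\psi_s(y)=(s\rho y,y)$ embeds $Z_b$ in $Z$. Moreover $\phi_t\circ s=\psi_s\circ t$.

By extension, place $Z$ inside $U$ so that $(x,x)$ becomes $x$ for $x\in e$. By homogeneity, $\phi_t$ and $\psi_s$ extend to elements of $\G$. Then
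\[
\sum_tb_t\,\phi_ta=\sum_{s,t}a_sb_t\,(\phi_t\circ s)=\sum_sa_s\,\psi_sb.\qedhere
\]
\end{proof}

\begin{lemma}[Approximately common mixtures]\label{lem:approx}
In setting (a), for any weights $a,b$ and any $\eta>0$, there are mixtures $a'$ of $a$ and $b'$ of $b$ with $\|a'-b'\|<\eta$.
\end{lemma}

\begin{proof}
Choose a point $x_n$ in the $n$th block of $U$, and put $E(x)=\theta(x_n,x)$ on that block. This is a potential of $\theta$. Let $O$ be the set of potentials of $\theta_A$ that agree with $E$ on $e$, so that $E\circ s\in O$ for $s\in\Omega_A$. Let $B$ index the non-empty blocks of $A$ that miss $e$. By Lemma~\ref{lem:glue}, $\Lambda=\Gamma^B$ acts transitively on $O$ by left multiplication in each block. Fix $o_0\in O$ and write $E\circ s=\lambda^so_0$. For $\lambda\in\Lambda$ and $n\notin B$, put $\lambda_n=1$.

For $i\in A\setminus e$ and $\gamma\in\Gamma$, extension provides a set $Y_{i,\gamma}\subseteq U\setminus e$ of $|Z_a|+|Z_b|$ points that have the block and label of $i$, and on which $E=\gamma$. These sets are pairwise disjoint. Given $o\in O$, each choice of points $s(i)\in Y_{i,o(i)}$ defines an element of $\Omega_A$. Let $\mu_o$ be the uniform weight on these elements.

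Fix $\lambda\in\Lambda$. Consider the injections $\phi:Z_a\to U$ that fix $e$ and send every other point $x$, in block $n$ say, into $Y_{\rho x,\lambda_nE(x)}$. Each satisfies $E\circ\phi=\lambda E$, so it is an embedding and extends to an element of $\G$. If $\phi$ is chosen uniformly and $s\in\supp a$, the points $\phi(s(i))$ for $i\in A\setminus e$ are independent and uniform in their respective sets. Hence $\sum_sa_s\mu_{\lambda\lambda^so_0}$ is a mixture of $a$.

Let $\Phi=\{t\mapsto\pm t+m\mid |m|\le k\}^B$. For large $k$, we have $|\Phi\lambda^s\mathbin{\triangle}\Phi|<\eta|\Phi|/2$ for all $s\in\supp a\cup\supp b$. Averaging over $\lambda\in\Phi$ gives a mixture of $a$ at distance less than $\eta/2$ from $|\Phi|^{-1}\sum_{\lambda\in\Phi}\mu_{\lambda o_0}$. The same holds for $b$.
\end{proof}

\subsection{Spans of weights}

The next lemma distinguishes flats from faces. It fails in setting (b), where the function $(-1)^{E(x)}$ annihilates every translate of $x+y$ when $\theta(x,y)=1$.

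\begin{lemma}[The translates of a weight span the orbit]\label{lem:span}
In setting (c), a $\G$-invariant subspace $H$ that contains a weight $a$ contains $\Omega_A$.
\end{lemma}

\begin{proof}
To \emph{double} some points of a configuration is to add a new point $x'$ for each of them, and to pull back blocks, labels and cocycle along the map that collapses $x'$ to $x$. Every section of the collapse is an embedding.

For $J\subseteq A\setminus e$, let $A_J=A\cup J'$ be obtained by doubling the points of $J$, with collapse $\kappa:A_J\to A$. For $R\subseteq J$, let $\iota_R:A\to A_J$ send $j$ to $j'$ for $j\in R$ and fix the other points. A \emph{$J$-cube} is an embedding $\xi:A_J\to U$ fixing $e$. It satisfies $\rho\circ\xi=\kappa$, and we put
\[
\Delta(\xi)=\sum_{R\subseteq J}(-1)^{|R|}\,(\xi\circ\iota_R)\in\R[\Omega_A].
\]
We show by downward induction on $|J|$ that $\Delta(\xi)\in H$ for every $J$-cube. The case $J=\varnothing$ is the lemma. Assume the claim for all sets larger than $J$.

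\emph{Step 1: if the $J$-cubes $\xi,\zeta$ agree on $J\cup J'$, then $\Delta(\xi)-\Delta(\zeta)\in H$.}
Let $D\subseteq A\setminus(e\cup J)$ be the set on which they differ, and let $Z=\im\xi\cup\im\zeta$. Applying $\rho$ shows that $\zeta(D)$ is disjoint from $\im\xi$.

Fix a potential $E_0$ of $\theta_A$. By Lemma~\ref{lem:glue}, $\theta$ has a potential $E$ on $Z$ with $E\circ\xi=E_0\circ\kappa$. The potentials $E\circ\zeta$ and $E_0\circ\kappa$ differ by $h(y)-h(x)$ for some function $h$ on $A_J$. They agree outside $D$, so after subtracting a constant in each block we may assume that $h$ vanishes outside $D$. We can therefore correct $E$ at the points of $\zeta(D)$ alone, as in Lemma~\ref{lem:glue} point 1, so that
\[
E=E_0\circ\rho\quad\text{on }\im\xi\text{ and also on }\im\zeta.
\]

For each $i\in D$, add to $Z$ a new point $w_i$ with the block and label of $i$, and put $\rho(w_i)=i$. Extend $E$ by $E(x,y)=E_0(\rho x,\rho y)$ whenever $x$ or $y$ is new. By extension, we may take the $w_i$ in $U$. On $\im\xi\cup\{w_i\mid i\in D\}$ we now have $\theta=\theta_A\circ\rho$. Hence replacing the values $\xi(i)$ by $w_i$, one at a time, produces a sequence of $J$-cubes. Two consecutive cubes, differing at $i$, together form a $(J\cup\{i\})$-cube whose $\Delta$ is the difference of theirs. By induction this difference lies in $H$. The same procedure applied to $\zeta$ ends at the same cube, which proves Step 1.

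\emph{Step 2: isolating one cube.}
Fix $s\in\supp a$. Double the points $s(j)$, $j\in J$, of $Z_a$, and use extension to place the new points in $U$. For $R\subseteq J$, homogeneity gives $g_R\in\G$ that sends $s(j)$ to $s(j)'$ for $j\in R$ and fixes the rest of $Z_a$. Consider $\sum_R(-1)^{|R|}g_Ra\in H$.

If $t\in\supp a$ has $t(j)\ne s(j)$ for some $j\in J$, then $s(j)\notin\im t$. So $g_Rt$ does not depend on whether $j\in R$, and the terms coming from $t$ cancel. Otherwise $t$ extends by $j'\mapsto s(j)'$ to a $J$-cube $\xi_t$, and contributes $a_t\Delta(\xi_t)$. These cubes all agree on $J\cup J'$, so Step 1 gives
\[
\Bigl(\sum_{t|_J=s|_J}a_t\Bigr)\Delta(\xi_s)\in H.
\]
The coefficient is positive, so $\Delta(\xi_s)\in H$. By homogeneity, every $J$-cube is a translate of $\xi_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
We first show that for any orbit $\Omega_A\subseteq\Omega$, one of the two invariant cones $Q\pm\cone(\Omega_A)$ is sound. If neither is, Lemma~\ref{lem:adjoin} gives weights $a,b$ and numbers $\alpha,\beta>0$ with
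\[
a\le_Q-\alpha u,\qquad \beta u\le_Qb.
\]
By invariance, these inequalities pass to all mixtures $a'$ of $a$ and $b'$ of $b$. In particular, $(\alpha+\beta)u\le_Qb'-a'$.

In setting (a), one bound $M$ serves the whole orbit, so $b'-a'\le_QM\|b'-a'\|u$. By Lemma~\ref{lem:approx} we can arrange $M\|b'-a'\|<\alpha+\beta$, which gives $-u\in Q$. In setting (b), Lemma~\ref{lem:exact} lets us take $a'=b'$, and again $-u\in Q$. In setting (c), taking $a'=b'$ gives $0\le_Qa'$. Since $a'$ is a positive combination of translates $ga\le_Q0$, these translates lie in the invariant subspace $\lin Q$. Lemma~\ref{lem:span} then gives $\Omega_A\subseteq\lin Q$. Each conclusion contradicts the soundness of $Q$.

Now treat the orbits one after another, enlarging the cone each time, and let $\varepsilon$ record the signs used. The union $Q'$ of the resulting cones is sound and contains $\varepsilon(s)s$ for all $s\in\Omega$. Suppose that $u+\sigma a\le_Q0$, with $a$ as in the statement. In settings (a) and (b), this gives $-u\in Q'$. In setting (c), it puts every term of $a$ in $\lin Q'$. Both contradict the soundness of $Q'$.
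\end{proof}

\section{Symmetric models}\label{sec:models}

We use symmetric extensions of a ground model of ZFC, as presented in~\cite[Chapter 5]{Jech}. Fix one of the three settings, and divide $I=\omega\times\omega$ into the blocks $\{n\}\times\omega$. The forcing $\mathbb P$ consists of the configurations on finite subsets of $I$. We write $q\preceq p$, and say that $q$ extends $p$, when $\dom p\subseteq\dom q$ and the inclusion is a weak embedding. By Lemma~\ref{lem:glue}, any point can be added to the domain of a condition.

The group $\Pi$ of permutations of $I$ that preserve each block acts on $\mathbb P$. For finite $e\subseteq I$, let $\Pi_e$ be its pointwise stabilizer. A name is \emph{supported by $e$} when $\Pi_e$ fixes it. The hereditarily finitely supported names define a model $N$ of ZF. From now on all names are of this kind, and $\Vdash$ refers to truth in $N$. The symmetry lemma states that $p\Vdash\varphi(\dot x)$ if and only if $\pi p\Vdash\varphi(\pi\dot x)$. If $A$ supports $\dot v$ and $s:A\to I$ is a block-preserving injection, we write $s\dot v$ for $\pi\dot v$, where $\pi\in\Pi$ is any extension of $s$.

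\begin{lemma}[Restriction to a support]\label{lem:restrict}
If $p\Vdash\varphi$ and $e\subseteq\dom p$ supports the names in $\varphi$, then $p|_e\Vdash\varphi$. Moreover, $N$ has the same real numbers as the ground model.
\end{lemma}

The proof is in the appendix. The second assertion is the reason for using infinite labels: it lets a condition decide the coefficients of a linear combination exactly.

\begin{theorem}[Total preorders in the models]\label{thm:models}
The following holds in $N$ for every convex cone $K$ in a vector space $W$, according to the setting.
\begin{enumerate}
\item[(a)] If $u$ is an order unit of $K$ and $-u\notin K$, there is a total preorder $P\supseteq K$ with $-u\notin P$.
\item[(b)] If $-u\notin K$, there is a total preorder $P\supseteq K$ with $-u\notin P$.
\item[(c)] If $K$ is pointed, there is a total pointed convex cone $P\supseteq K$.
\end{enumerate}
\end{theorem}

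Theorem~\ref{thm:signs} chooses a sign for each way of labelling a frame. An obstruction to totality involves many labellings at once, and we need one whose labellings all received the same sign. This is provided by the following case of~\cite[Theorem 1]{HLau}.

\begin{theorem}[Halpern--L\"auchli]\label{thm:HL}
Let $R_1,\dots,R_k$ be rooted trees of height $\omega$ in which each node has a finite, non-zero number of immediate successors. For every $2$-colouring of $R_1\times\dots\times R_k$, there are nodes $x_i\in R_i$ on a common level and sets $D_i\subseteq R_i$ such that $D_1\times\dots\times D_k$ is monochromatic and every immediate successor of $x_i$ lies below or equals a member of $D_i$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
In setting (c), put $u=0$. Call a convex cone \emph{proper} if it omits $-u$ in settings (a) and (b), and if it is pointed in setting (c). Let $p_0$ force the hypothesis for names $\dot W,\dot K,\dot u$. By density, we may assume that $e=\dom p_0$ supports these names and the operations of $\dot W$. We show that $p_0$ forces $\dot K$ to lie in a total proper cone.

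\emph{Step 1: a maximal invariant cone.}
Let $\mathcal N$ be the set of names occurring in $\dot W$. Consider pairs $(\dot S_+,\dot S_-)$ of $\Pi_e$-invariant subsets of $\mathbb P\times\mathcal N$. These are names supported by $e$. Call a pair admissible if $p_0$ forces that $\dot S_\pm\subseteq\dot W$ and that
\[
\dot P:=\dot K+\cone(\dot S_+)-\cone(\dot S_-)
\]
is proper. The empty pair is admissible. So is the union of a chain of admissible pairs, because the union of a chain of proper cones is proper. Zorn's lemma in the ground model gives a maximal admissible pair, which we fix.

Suppose that $p_0$ does not force $\dot P$ to be total. Then there are $\dot v\in\mathcal N$ and $p\preceq p_0$ forcing $\dot v\in\dot W$ and $\pm\dot v\notin\dot P$. Extending $p$, we may assume that $A=\dom p$ supports $\dot v$, that $A\ne e$, and that the labels on $A\setminus e$ are pairwise incomparable. In setting (a), we may also assume that $p$ forces $-M\dot u\le_{\dot P}\dot v\le_{\dot P}M\dot u$ for a fixed positive integer $M$.

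\emph{Step 2: obstructions.}
Let $p'\preceq p$ have domain $A$, and let $\sigma$ be a sign. We claim that there are a condition $q$, weak embeddings $s_1,\dots,s_n:p'\to q$ fixing $e$, with $n\ge1$, and reals $\lambda_j>0$ such that
\begin{equation}\label{eq:obstruction}
q\Vdash\ \dot u+\sigma\sum_j\lambda_j\,s_j\dot v\le_{\dot P}0,\qquad \dom q=\bigcup_js_j(A).
\end{equation}

Add the pairs $(\pi p',\pi\dot v)$, $\pi\in\Pi_e$, to $\dot S_\sigma$. This is a strict enlargement, since $p'\Vdash\sigma\dot v\notin\dot P$, and it is still forced by $p_0$ to name a subset of $\dot W$. By maximality, some $q\preceq p_0$ forces the enlarged cone not to be proper. Apply Lemma~\ref{lem:adjoin} inside $N$. The resulting positive combination involves finitely many of the new pairs, and its coefficients are ground model reals by Lemma~\ref{lem:restrict}. So we can extend $q$ to lie below the relevant conditions $\pi_jp'$ and to force the inequality in~\eqref{eq:obstruction}, with $s_j=\pi_j|_A$. Finally, restrict $q$ to $\bigcup_js_j(A)$ by Lemma~\ref{lem:restrict}. This proves the claim.

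We call these data an \emph{obstruction} for $(p',\sigma)$. For $i\in A\setminus e$, its \emph{$i$-points} are the points $s_j(i)$. Since the labels of $p$ on $A\setminus e$ are incomparable, each point of $\dom q\setminus e$ is an $i$-point for exactly one $i$.

\emph{Step 3: trees of obstructions.}
For each $i\in A\setminus e$ we build a tree $R_i$ whose nodes carry labels that increase along branches. The root carries the label of $i$ in $p$. We also maintain a current labelling of $e$, initially that of $p$.

Suppose that level $m$ of each tree is built. Go through the finitely many pairs $(\mathbf x,\sigma)$, where $\mathbf x=(x_i)$ is a tuple of nodes on level $m$ and $\sigma$ is a sign. For each pair, let $p'$ be $p$ with the current labels on $e$ and the label of $x_i$ at $i$. Choose an obstruction for $(p',\sigma)$, and call its condition $q(\mathbf x,\sigma)$. Make its labels on $e$ the current ones. For each $i$-point $y$ of the obstruction, give $x_i$ a new immediate successor $y^*$ that carries the label of $y$.

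Every node receives a finite, non-zero number of immediate successors. The successive labellings of $e$ form an increasing sequence, and we let $\ell_e$ be their union. Let $L$ be the countable set consisting of the labels of all nodes and the values of $\ell_e$.

\emph{Step 4: a sound cone in the ground model.}
Take the structure $U$ of Section~\ref{sec:inv} for this $L$. Its blocks are countably infinite. By extension, we may therefore identify its underlying set with $I$, block by block, so that $U|_e$ is $p_0$ relabelled by $\ell_e$. Then $\G\subseteq\Pi_e$. Every finite $Z\supseteq e$ gives a condition $U|_Z\preceq p_0$, and $g(U|_Z)=U|_{gZ}$ for $g\in\G$.

For $\mathbf x\in\prod_iR_i$, let $A_{\mathbf x}$ be $p$ with the labels $\ell_e$ on $e$ and the label of $x_i$ at $i$. This is a frame. Put $\Omega=\bigcup_{\mathbf x}\Omega_{A_{\mathbf x}}$, and let $Q$ be the set of formal vectors $tu+\sum_sw_ss$ such that
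\[
U|_Z\Vdash\ t\dot u+\sum_sw_s\,s\dot v\in\dot P\qquad\text{for all sufficiently large finite }Z\subseteq I.
\]
This is a convex cone, and it is $\G$-invariant by the symmetry lemma.

It is also sound. In settings (a) and (b), $-u\notin Q$ because $p_0\Vdash-\dot u\notin\dot P$. For $s\in\Omega$, the condition $U|_{s(A)}$ extends the image of $p$ under $s$. Hence it forces $s\dot v\in\dot W\setminus\dot P$, so that $s\notin Q$. In setting (a) it also forces the bounds on $s\dot v$, so that $-Mu\le_Qs\le_QMu$.

\emph{Step 5: a monochromatic obstruction.}
Take $\varepsilon$ from Theorem~\ref{thm:signs}, and colour $\mathbf x\in\prod_iR_i$ by the value of $\varepsilon$ on the orbit $\Omega_{A_{\mathbf x}}$. Theorem~\ref{thm:HL} gives a tuple $\mathbf x$ on a common level and sets $D_i$ whose product has a single colour $\sigma$.

Consider the obstruction with condition $q(\mathbf x,\sigma)$. Extend its labels on $e$ to $\ell_e$. Extend the label of each $i$-point $y$ to the label of a node of $D_i$ above or equal to $y^*$. The resulting condition $q'$ still forces the inequality in~\eqref{eq:obstruction}. It has labels in $L$ and agrees with $U$ on $e$, so there is an embedding $\phi:q'\to U$ fixing $e$. Each $\phi\circ s_j$ belongs to $\Omega_{A_{\mathbf y}}$ for some $\mathbf y\in\prod_iD_i$, and therefore $\varepsilon(\phi\circ s_j)=\sigma$.

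Extend $\phi$ to a permutation in $\Pi_e$. It carries $q'$ to $U|_{\im\phi}$, so the symmetry lemma gives
\[
u+\sigma\sum_j\lambda_j\,(\phi\circ s_j)\le_Q0.
\]
This contradicts the choice of $\varepsilon$. Hence $p_0$ forces $\dot P$ to be total.
\end{proof}

\section{Applications}\label{sec:app}

We now identify what fails in each model. For $i\in I$, let $\dot x_i$ be the canonical name for the union of the labels of $i$ in the generic filter. Then $\pi\dot x_i=\dot x_{\pi i}$, and by density the $x_i$ are distinct. The set $\mathcal X=\{x_i\mid i\in I\}$ inherits a sequence of blocks and a function $\theta$ from the generic filter. These objects have names fixed by $\Pi$, so they belong to $N$. On every finite subset of $\mathcal X$, the function $\theta$ has a potential.

Each proof below rules out some object of $N$. We always start from a condition $p$ that forces a given name to be such an object, and whose domain $e$ supports that name. The letters $i,j,k$ denote distinct points of one block that misses $e$.

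\subsection{Functionals without faces}

In setting (a), a block of $\mathcal X$ describes a Euclidean line with neither an origin nor a direction. A total preorder on its affine functions, with $1>0$, would single out a point or an end of the line. The next proof shows that this cannot be done for all blocks at once.

\begin{proposition}[A segment not resolved by total preorders]\label{prop:a}
In setting (a), $N$ satisfies $\HB$ and contains a vector $u\ne0$ that lies in the lineality of every total preorder on its space.
\end{proposition}

\begin{proof}
$\HB$ follows from Theorem~\ref{thm:models} and Proposition~\ref{prop:classical}. Let $W$ be the quotient of $\R[\mathcal X]\oplus\R u$ by the relations
\[
x+y=mu\qquad\text{whenever }\theta(x,y)\text{ is the reflection }t\mapsto m-t.
\]
Finitely many relations involve only a finite set, which has a potential $E$. They are respected by the functional $x\mapsto E(x)^{-1}(0)$, $u\mapsto1$, because $\theta(x,y)$ maps $E(y)^{-1}(0)$ to $E(x)^{-1}(0)$. So $u\ne0$ in $W$.

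Suppose that $P$ is total and $u\notin\lin P$. Replacing $P$ by $-P$ if necessary, we may assume that $-u\notin P$, and that $p$ forces this. By Lemma~\ref{lem:restrict}, some $q\preceq p$ with domain $e\cup\{i\}$ forces $\sigma\dot x_i\in\dot P$ for a sign $\sigma$. Add to $q$ the point $j$, with the label of $i$ and with $\theta(i,j)$ the reflection $t\mapsto-\sigma-t$. The new condition extends both $q$ and its image under the transposition of $i$ and $j$. It therefore forces $-u=\sigma\dot x_i+\sigma\dot x_j\in\dot P$, a contradiction.
\end{proof}

\subsection{Faces without flats}

\begin{proposition}[Total exposure of faces without choice from pairs]\label{prop:b}
In setting (b), $N$ satisfies $\Face$ and contains a sequence of two-element sets with no choice function.
\end{proposition}

\begin{proof}
$\Face$ follows from Theorems~\ref{thm:models} and~\ref{thm:face}. By density, the equivalence relation $\theta(x,y)=0$ has exactly two classes in each block of $\mathcal X$. Suppose that $p$ forces a name to choose one class from each block. Some $q\preceq p$ with domain $e\cup\{i\}$ decides whether $\dot x_i$ is in the chosen class. Add $j$ with the label of $i$ and $\theta(i,j)=1$. By symmetry, the new condition makes the same decision for $\dot x_j$, although $\dot x_i$ and $\dot x_j$ lie in different classes. This is a contradiction.
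\end{proof}

\subsection{Flats without prime ideals}

\begin{proposition}[Total orders without prime ideals or separating functionals]\label{prop:c}
In setting (c), $N$ satisfies $\Flat$ but not $\BPI$. It also contains a vector $u\ne0$ at which every linear functional vanishes.
\end{proposition}

\begin{proof}
$\Flat$ follows from Theorems~\ref{thm:models} and~\ref{thm:flat}. Consider the linear system
\begin{equation}\label{eq:system}
f(x,y)+f(y,z)+f(z,x)=\theta(x,y,z),
\end{equation}
with one equation for each triple in a block of $\mathcal X$. Every finite subsystem has an integer solution, namely a potential.

We claim that $N$ contains no solution with values in $\Z/2$ or in $\R$. Suppose that $p$ forces $\dot f$ to be one. By Lemma~\ref{lem:restrict}, some $q\preceq p$ with domain $e\cup\{i,j,k\}$ decides the values of $\dot f$ at $(\dot x_i,\dot x_j)$, $(\dot x_j,\dot x_k)$ and $(\dot x_k,\dot x_i)$. Obtain $q'$ from $q$ by increasing a potential by $1$ at $(i,j)$ and decreasing it by $1$ at $(j,i)$. A cocycle vanishes on triples with a repeated point. So $q$ and $q'$ have the same restriction to $e$ together with any two of $i,j,k$. By Lemma~\ref{lem:restrict}, they force the same three values of $\dot f$. Both extend $p$, but their values of $\theta(i,j,k)$ differ by $1$. This contradiction proves the claim.

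Modulo $2$, the system~\eqref{eq:system} is thus a finitely satisfiable propositional theory with no model, so $\BPI$ fails. Next, take the vector space generated by $u$ and the pairs $(x,y)$, subject to the relations $(x,y)+(y,z)+(z,x)=\theta(x,y,z)u$. Finite solvability gives $u\ne0$. A linear functional with value $1$ at $u$ would be a real solution of~\eqref{eq:system}.
\end{proof}

\subsection{The hierarchy}

\begin{theorem}[The cost of totality]\label{thm:main}
ZF proves $\BPI\implies\Flat\implies\Face\implies\HB$. If ZF is consistent, it proves none of the three converses.
\end{theorem}

\begin{proof}
The implications are contained in Theorems~\ref{thm:face} and~\ref{thm:flat} and Proposition~\ref{prop:classical}. In Proposition~\ref{prop:a}, every total preorder has the whole segment $[0,u]$ as its minimum set, so $\Face$ fails for the face $\{0\}$. In Proposition~\ref{prop:b}, the union of the pairs has no linear order, so $\Flat$ fails by Proposition~\ref{prop:classical}. Proposition~\ref{prop:c} gives the last separation.
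\end{proof}

A step-affine function is specified by a linearly ordered family of affine functionals. At each point it takes the value of the first functional that does not vanish there, or $0$ if they all vanish. In ZFC, every proper face of a convex set is the zero set, within that set, of a step-affine function that is non-negative on it~\cite[Theorem 6]{Gor}.

\begin{corollary}[Further independence results]
If ZF is consistent, then over ZF:
\begin{enumerate}
\item $\HB$ does not imply Kakutani's separation theorem, and that theorem does not imply choice for sequences of pairs.
\item $\HB$, Kakutani's separation theorem and the order extension principle together do not imply $\BPI$.
\item $\Flat$ does not imply the description of faces by step-affine functions.
\end{enumerate}
\end{corollary}

\begin{proof}
Points 1 and 2 follow from the three models, by Theorem~\ref{thm:face} and Proposition~\ref{prop:classical}. For point 3, every affine functional is constant on the segment $[0,u]$ of Proposition~\ref{prop:c}. So is every step-affine function, and none of them cuts out an endpoint.
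\end{proof}

\section{Conclusion}

An oriented map determines a kernel, and the kernel determines a face. When partial orders are allowed, either object can be prescribed at no cost. When the order must be total, prescribing the face takes more choice than the Hahn--Banach theorem, prescribing the kernel takes more again, and both take less than the prime ideal theorem.

\paragraph{Summary and outlook}
The three models rest on three properties of weights: approximately common mixtures, exactly common mixtures, and spanning. We have not determined whether $\HB$ and the order extension principle together imply $\Face$ or $\Flat$. We also leave open whether the hierarchy remains strict under dependent choice, since our transfer argument relies on finite supports.

\begin{thebibliography}{99}
\bibitem{Blass} A. Blass, Partitions and permutation groups, in \emph{Model Theoretic Methods in Finite Combinatorics}, Contemp. Math. 558, AMS, 2011, 453--466.
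\bibitem{EHKN} D. M. Evans, J. Hubi\v{c}ka, M. Kone\v{c}n\'y and J. Ne\v{s}et\v{r}il, EPPA for two-graphs and antipodal metric spaces, \emph{Proc. Amer. Math. Soc.} 148 (2020), 1901--1915.
\bibitem{FT} U. Felgner and J. K. Truss, The independence of the prime ideal theorem from the order-extension principle, \emph{J. Symbolic Logic} 64 (1999), 199--215.
\bibitem{Fuchs} L. Fuchs, \emph{Partially Ordered Algebraic Systems}, Pergamon Press, 1963.
\bibitem{Gor} V. V. Gorokhovik, Characterizations of faces of convex sets in infinite-dimensional vector spaces, arXiv:2506.08742.
\bibitem{HLau} J. D. Halpern and H. L\"auchli, A partition theorem, \emph{Trans. Amer. Math. Soc.} 124 (1966), 360--367.
\bibitem{HLev} J. D. Halpern and A. L\'evy, The Boolean prime ideal theorem does not imply the axiom of choice, in \emph{Axiomatic Set Theory}, Proc. Sympos. Pure Math. XIII, Part I, AMS, 1971, 83--134.
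\bibitem{Hodges} W. Hodges, \emph{Model Theory}, Cambridge University Press, 1993.
\bibitem{Jech} T. Jech, \emph{The Axiom of Choice}, North-Holland, 1973.
\bibitem{Kak} S. Kakutani, Ein Beweis des Satzes von M. Eidelheit \"uber konvexe Mengen, \emph{Proc. Imp. Acad. Tokyo} 13 (1937), 93--94.
\bibitem{LRN} J. \L o\'s and C. Ryll-Nardzewski, On the application of Tychonoff's theorem in mathematical proofs, \emph{Fund. Math.} 38 (1951), 233--237.
\bibitem{ML} J.-E. Mart\'inez-Legaz, Lexicographical characterization of the faces of convex sets, \emph{Acta Math. Vietnam.} 22 (1997), 207--211.
\bibitem{Pin72} D. Pincus, Independence of the prime ideal theorem from the Hahn Banach theorem, \emph{Bull. Amer. Math. Soc.} 78 (1972), 766--770.
\bibitem{Pin74} D. Pincus, The strength of the Hahn--Banach theorem, in \emph{Victoria Symposium on Nonstandard Analysis}, Lecture Notes in Math. 369, Springer, 1974, 203--248.
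\bibitem{Pruss} A. R. Pruss, Linear extensions of orders invariant under abelian group actions, arXiv:1309.7295.
\bibitem{ScottBFR} M. S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.
\bibitem{Scott} M. S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775.
\bibitem{Yos} Y. Yoshinobu, Convex sets and Axiom of Choice, arXiv:2602.01739.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Point 1. Let $K\subseteq W$ be pointed. The requirement that $P$ be a total pointed convex cone containing $K$ is a propositional theory in the variables ``$v\in P$'', $v\in W$. A finite part of it mentions finitely many vectors. Starting from $K$, adjoin each such vector $v$ in turn, unless $-v$ is already in the cone. By Lemma~\ref{lem:adjoin} the cone stays pointed, so the result satisfies that finite part. Compactness gives Theorem~\ref{thm:flat} point 3.

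Point 2. For a partially ordered set $S$, let $K\subseteq\R[S]$ be generated by the vectors $y-x$ with $x<y$. For finite $S_0\subseteq S$, the functional $x\mapsto|\{z\in S_0\mid z<x\}|$ is strictly positive on the generators with $x,y\in S_0$. So $K$ is pointed. A total pointed cone containing $K$ orders the basis $S$ linearly and extends the given order.

Point 3. Let $h$ be sublinear on $X$, and let $\phi_0\le h$ be linear on a subspace $X_0$. In $X\times\R$, put
\[
K=\{(x,t)\mid t\ge h(x)\}+\{(x,\phi_0(x))\mid x\in X_0\},\qquad u=(0,1).
\]
Then $u$ is an order unit, and $-u\notin K$ because $\phi_0\le h$. Let $P\supseteq K$ be total with $-u\notin P$, so that $tu\in P$ exactly when $t\ge0$. For each $w$, the number $\psi(w)=\inf\{t\mid w\le_Ptu\}$ is finite. By totality, it is the unique real number such that
\[
(\psi(w)-\eta)u\le_Pw\le_P(\psi(w)+\eta)u\qquad\text{for all }\eta>0.
\]
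It follows that $\psi$ is linear, that $\psi(u)=1$, and that $\psi\ge0$ on $K$. Put $\phi(x)=-\psi(x,0)$. From $\psi(x,h(x))\ge0$ we get $\phi\le h$. Since $\psi$ vanishes on the graph of $\phi_0$, which is a subspace contained in $K$, the functional $\phi$ extends $\phi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Suppose that some $q\preceq p|_e$ forces $\neg\varphi$. Choose $\pi\in\Pi_e$ that moves $\dom p\setminus e$ off $\dom q$. Then $\pi p\Vdash\varphi$. The domains of $\pi p$ and $q$ meet in $e$, where their cocycles agree and the labels of $q$ extend those of $\pi p$. By Lemma~\ref{lem:glue} the two conditions have a common extension, which is impossible.

Now let $p\Vdash\dot x\subseteq\omega$, where we may assume that $\dom p$ supports $\dot x$. By the first assertion, there are conditions $p\succeq p_0\succeq p_1\succeq\cdots$, all with the same domain, such that $p_n$ decides whether $n\in\dot x$. Taking the union of the labels at each point gives a common extension, which forces $\dot x$ to equal a set in the ground model.
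\end{proof}

\end{document}
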